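# A moment proof of the empirical process bound for the ℓ₁-penalized hierarchical ELBO

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main probability bound in a manuscript on sparse non-linear Gaussian belief networks (Anonymous, n.d., Theorem 2.2). The setting is the same as there: the activation is bounded, all observations share one variational law, and the gradient of the loss has a finite envelope. The loss is then quadratic in the observation, so one deterministic inequality reduces the theorem to a union bound over sample moments. This replaces truncation, entropy estimates, symmetrization, chaining and peeling. We keep the original tuning parameter, use fewer conditions, and obtain a failure probability that decays faster than any power of $n$ for a fixed model.

**Keywords:** Gaussian belief network; variational lower bound; $\ell_1$-penalty; empirical process.

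## 1 Formulation

Let the rows $\mathbf x_1,\ldots,\mathbf x_n$ of the data matrix be independent copies of

$$\mathbf x=\mathbf B_*^T\varphi(\mathbf z)+\boldsymbol\epsilon;\qquad \boldsymbol\epsilon\sim\mathcal N_p(\mathbf 0,\Sigma_x).$$

Here $\mathbf z\in\mathbb R^{p_1}$ is the first hidden layer and $\varphi$ is a bounded function applied coordinatewise. This extension of the network of Frey and Hinton (1999) is the model of Anonymous (n.d.), which we call [M]. The law of $\mathbf z$ will not matter, so any number of layers may lie above it. Set

$$b=\max_j\sup_{\mathbf z}|(\mathbf B_*^T\varphi(\mathbf z))_j|,\qquad \sigma^2=\max_j(\Sigma_x)_{jj},\qquad \tau=8(1\vee b^2\vee\sigma^2).$$

Our subject is Theorem 2.2 of [M], which bounds the increments of the empirical process with high probability. Its proof there follows Städler et al. (2010) and Feng and Simon (2017). The other theorem of [M] is a deterministic oracle inequality whose statement and proof are unfinished, and we do not treat it.

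The closest precedent for our argument is the dual norm bound for losses that are linear in the parameter (van de Geer, 2013, Section 1). It is familiar from the graphical lasso (Rothman et al., 2008; Janková and van de Geer, 2018). For non-linear losses, Chi (2010) studies stochastic Lipschitz conditions, and van de Geer (2013) uses generic chaining and peeling. The loss of [M] is non-linear in its parameters, but we show that the dual norm bound is still enough. The coefficient estimate it requires comes from evaluating the loss at two opposite sign vectors.

### 1.1 Objective function

The model parameter is $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\omega)\in\mathbb R^d$. Here $\boldsymbol\beta=\mathrm{vec}(\mathbf B)$, and $\boldsymbol\omega=(\omega_{jk})_{j<k}$ lists the off-diagonal entries of a precision matrix $\Omega$. As in [M], the diagonal of $\Omega$ is not among the parameters. The hierarchical variational law $q$ is common to all observations and is indexed by $\boldsymbol\vartheta\in\mathbb R^{6K}$. The pair $\boldsymbol\eta=(\boldsymbol\theta,\boldsymbol\vartheta)$ ranges over a set $\Theta$, which we take to be convex, as the mean value step of [M] presupposes.

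The negative hierarchical evidence lower bound (ELBO) is

$$\bar l(\mathbf x;\boldsymbol\eta)=\mathbb E_q\big[(\mathbf x-\mathbf B^T\varphi(\mathbf z))^T\Omega(\mathbf x-\mathbf B^T\varphi(\mathbf z))\big]+R(\boldsymbol\eta),$$

where $R$ collects the log-determinant and the two Kullback–Leibler terms, none of which involves $\mathbf x$. Expanding the square gives

$$\bar l(\mathbf x;\boldsymbol\eta)=\mathbf x^T\Omega\mathbf x+\mathbf v(\boldsymbol\eta)^T\mathbf x+h(\boldsymbol\eta);\qquad \mathbf v(\boldsymbol\eta)=-2\Omega\mathbf B^T\mathbb E_q\varphi(\mathbf z),\tag{1.1}$$

with $h$ free of $\mathbf x$. The same expansion appears in the E-step of [M], but is not used in its theory.

For $0<\alpha<1$, the penalty and the associated distance are

$$P_\alpha(\boldsymbol\theta)=\alpha\|\boldsymbol\beta\|_1+(1-\alpha)\|\boldsymbol\omega\|_1,\qquad D(\boldsymbol\eta,\boldsymbol\eta')=P_\alpha(\boldsymbol\theta-\boldsymbol\theta')+\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|_2.$$

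Write $a=\alpha\wedge(1-\alpha)$ and $m_\alpha=\alpha\vee(1-\alpha)$. The Cauchy–Schwarz inequality on the variational coordinates gives

$$\|\boldsymbol\eta-\boldsymbol\eta'\|_1\le \frac{\sqrt{6K}}{a}D(\boldsymbol\eta,\boldsymbol\eta').\tag{1.2}$$

## 2 Theoretical properties

Define $V_n(\boldsymbol\eta)=\mathbb E\bar l(\mathbf x;\boldsymbol\eta)-n^{-1}\sum_{i}\bar l(\mathbf x_i;\boldsymbol\eta)$, and consider the event

$$\mathcal T=\left\{\sup_{\boldsymbol\eta\in\Theta}\frac{|V_n(\boldsymbol\eta_0^{\boldsymbol\eta})-V_n(\boldsymbol\eta)|}{\lambda_0\vee D(\boldsymbol\eta,\boldsymbol\eta_0^{\boldsymbol\eta})}\le T\lambda_0\right\}.$$

In [M] the reference point $\boldsymbol\eta_0^{\boldsymbol\eta}$ is an optimal parameter matched to $\boldsymbol\eta$. We allow any assignment $\boldsymbol\eta\mapsto\boldsymbol\eta_0^{\boldsymbol\eta}\in\Theta$. Of the four conditions in [M], we need only the first half of Condition 4.

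**Condition G.** There is a function $G:\mathbb R^p\to[0,\infty)$ such that $\|\nabla_{\boldsymbol\eta}\bar l(\mathbf x;\boldsymbol\eta)\|_\infty\le G(\mathbf x)$ for all $\mathbf x$ and all $\boldsymbol\eta\in\Theta$.

This holds, for example, when $\Theta$ is compact and $\mathbf v,h$ are continuously differentiable. By the mean value theorem it implies

$$|\bar l(\mathbf x;\boldsymbol\eta)-\bar l(\mathbf x;\boldsymbol\eta')|\le G(\mathbf x)\|\boldsymbol\eta-\boldsymbol\eta'\|_1.\tag{2.1}$$

Put $\Gamma=2+\max\{G(\mathbf u):\mathbf u\in\{-1,1\}^p\}$.

**Theorem 2.1.** *In the setting of Section 1, assume Condition G. For $c_0,c_1>0$ and $n\ge2$, let*

$$\lambda_0=2(5+c_0)^{1/2}\frac{\log n}{\sqrt n}\left[\frac{\sqrt{2c_1K}}{m_\alpha}+\log\left(\frac{n\sqrt{c_1K}\log n}{m_\alpha}\right)\sqrt{\log(2d)}\right],$$

*and set $\kappa=1\wedge\dfrac{a\sqrt{c_1}}{\Gamma\tau}$ and $k_9=p(p+1)e^{1/\kappa^2}$. Then for every $T\ge1$,*

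$$P(\mathcal T)\ \ge\ 1-p(p+1)e^{-\kappa^2\log^2n}\ \ge\ 1-\frac{k_9}{n^{3/2}\log n}.\tag{2.2}$$

*In particular, with $\delta=\lambda_0/2$ and any $C_2,C_3>0$, the bound of [M, Theorem 2.2] holds:*

$$P(\mathcal T)\ge1-C_2\log n\exp\left[-\frac{nT^2\delta^2}{C_3^2K\log n}\right]-\frac{k_9\sqrt K}{n^{3/2}\log n}.$$

*Proof of Theorem 2.1.* Give each observation an extra coordinate $x_0=1$, and let

$$\Delta=\max_{0\le j<k\le p}\left|\frac1n\sum_{i=1}^nx_{ij}x_{ik}-\mathbb E x_jx_k\right|.$$

**Part I: Reducing to sample moments.** Fix $\boldsymbol\eta,\boldsymbol\eta'\in\Theta$ and write $\mathbf w=\mathbf v(\boldsymbol\eta)-\mathbf v(\boldsymbol\eta')$. By (1.1), the difference $f=\bar l(\cdot\,;\boldsymbol\eta)-\bar l(\cdot\,;\boldsymbol\eta')$ is the polynomial

$$f(\mathbf x)=f(\mathbf 0)+\mathbf w^T\mathbf x+2\sum_{1\le j<k\le p}(\omega_{jk}-\omega'_{jk})x_jx_k.$$

Choose $\mathbf u\in\{-1,1\}^p$ with $\mathbf w^T\mathbf u=\|\mathbf w\|_1$. Only the linear term of $f$ is odd, so (2.1) gives

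$$\|\mathbf w\|_1=\frac{f(\mathbf u)-f(-\mathbf u)}2\le(\Gamma-2)\|\boldsymbol\eta-\boldsymbol\eta'\|_1.$$

The non-constant coefficients of $f$ therefore have absolute sum at most $\Gamma\|\boldsymbol\eta-\boldsymbol\eta'\|_1$. The sample mean of each monomial is within $\Delta$ of its expectation. Using (1.2), we obtain for all $\boldsymbol\eta,\boldsymbol\eta'$ at once

$$|V_n(\boldsymbol\eta)-V_n(\boldsymbol\eta')|\le\Gamma\Delta\|\boldsymbol\eta-\boldsymbol\eta'\|_1\le\frac{\sqrt{6K}\,\Gamma\Delta}{a}\,D(\boldsymbol\eta,\boldsymbol\eta').\tag{2.3}$$

**Part II: Bounding the sample moments.** This is the classical Bernstein argument. Suppose $\mathbb Ee^{|Y|}\le2$ and $0<s\le1$. Comparing power series gives $e^{sY}\le1+sY+s^2(e^{|Y|}-1)$, so $\mathbb Ee^{sY}\le e^{s\mathbb EY+s^2}$. For independent copies $Y_i$ of $Y$, Markov's inequality then yields

$$P\left(\frac1n\sum_{i=1}^nY_i-\mathbb EY>2s\right)\le e^{-ns^2}.\tag{2.4}$$

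Since $x_j^2\le2b^2+2\epsilon_j^2$ for $j\ge1$, we have

$$\mathbb Ee^{x_j^2/\tau}\le e^{2b^2/\tau}(1-4\sigma^2/\tau)^{-1/2}\le e^{1/4}\sqrt2<2,$$

and also $e^{x_0^2/\tau}<2$. By $|x_jx_k|\le(x_j^2+x_k^2)/2$ and convexity of the exponential, (2.4) applies to each of the $p(p+1)$ variables $Y=\pm x_jx_k/\tau$, $0\le j<k\le p$. Hence

$$P(\Delta>2\tau s)\le p(p+1)e^{-ns^2}.\tag{2.5}$$

We may assume $n\sqrt{c_1K}\log n\ge m_\alpha$, because otherwise $\kappa\log n<1/2$ and the first lower bound in (2.2) is negative. Both summands of $\lambda_0$ are then non-negative. Take $s=\kappa\log n/\sqrt n\le1$. On the event $\Delta\le2\tau s$,

$$\frac{\sqrt{6K}\,\Gamma\Delta}{a}\le2\sqrt{6c_1K}\,\frac{\log n}{\sqrt n}\le\lambda_0,$$

so $\mathcal T$ holds by (2.3). Thus (2.5) gives the first inequality of (2.2). The second follows from $\kappa^2\log^2n\ge2\log n-\kappa^{-2}$ and $\log n\le\sqrt n$. □

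**Comparison with [M].** The proof in [M] also uses the envelope $G(\mathbf x)\le k_1(\|\boldsymbol\epsilon\|+k_2)$, which it attributes to the boundedness of $\varphi$. Its constant $k_9$ depends on $k_1,k_2$ and on the tail of $\|\boldsymbol\epsilon\|$, hence on $\Sigma_x$ and $p$. Under that envelope, $\Gamma\le2+k_1((1+b)\sqrt p+k_2)$. Our $k_9$ is then controlled by the same quantities, the signal bound $b$ and the fixed numbers $\alpha,c_1$, uniformly in $n$, $T$, $K$ and $p_1$.

The second half of Condition 4 in [M] asks that all loss differences be bounded by one constant $c'$. It matters that we do without it: a bounded polynomial is constant, so for the loss (1.1) that requirement would make every increment of $V_n$ vanish.

A different choice of $s$ covers the case where $p$ is much larger than $n$.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, suppose that $p(p+1)n^2\le e^n$ and*

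$$n\ge n_0:=\max\{3,\ e/\sqrt{c_1},\ \exp(5K\tau^2\Gamma^2/a^2)\}.$$

*Then $P(\mathcal T)\ge1-n^{-2}$. Consequently, whenever $p(p+1)n^2\le e^n$, the bound of [M] holds with $k_9=n_0^2$, which involves $p$ and $p_1$ only through $\Gamma$ and $\tau$.*

*Proof of Corollary 2.2.* Take $ns^2=\log(p(p+1)n^2)$ in (2.5). Since $p(p+1)\le2d$ and $n\ge3$, we have $ns^2\le4\log n\log(2d)$. So with probability at least $1-n^{-2}$,

$$\frac{\sqrt{6K}\,\Gamma\Delta}a\le\frac{2\tau\Gamma}a\sqrt{\frac{24K\log n\log(2d)}n}\le2\sqrt5\,\log n\sqrt{\frac{\log(2d)}n}\le\lambda_0,$$

where the last two steps use $n\ge n_0$. Now apply (2.3). For $n<n_0$, the bound with $k_9=n_0^2$ is negative. □

### 2.1 Other losses

The proof above is complete and does not depend on this subsection. Since [M] argues mainly from Condition 4, one may ask what survives for a loss that is not of the form (1.1). The bound remains true if $k_9$ may depend on the number of parameters, and can fail otherwise. The positive statement needs only a standard single net.

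**Proposition 2.3.** *Fix $d,K,\alpha,c_0,c_1$ and any integrable loss satisfying (2.1) and $|\bar l(\mathbf x;\boldsymbol\eta)-\bar l(\mathbf x;\boldsymbol\eta')|\le c'$. Suppose that $\mathbb Ee^{G(\mathbf x)/\gamma}\le2$ for some $\gamma>0$, and that the reference points lie in a fixed bounded set. Then $P(\mathcal T)\ge1-k_9/(n^{3/2}\log n)$ for all $n\ge2$ and $T\ge1$, with some $k_9$ independent of $n$ and $T$.*

These assumptions hold in the proof in [M], which uses a Gaussian envelope and a single reference point.

*Proof of Proposition 2.3.* By enlarging $k_9$ we may take $n$ large. Then $\lambda_0\asymp\log^2n/\sqrt n$. Increments of $V_n$ are at most $2c'$, so no $\boldsymbol\eta$ with $D(\boldsymbol\eta,\boldsymbol\eta_0^{\boldsymbol\eta})\ge2c'/\lambda_0$ violates $\mathcal T$. All other points, and their reference points, lie in $\Theta_n=\Theta\cap[-n,n]^{d+6K}$. This set contains a $1/n$-net in $\ell_1$ with $n^{O(1)}$ points.

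Apply (2.4) with $s=\log n/\sqrt n$ to $G(\mathbf x)/\gamma$, and to

$$\frac{\bar l(\mathbf x;\boldsymbol\xi)-\bar l(\mathbf x;\boldsymbol\xi')}{\gamma\|\boldsymbol\xi-\boldsymbol\xi'\|_1}$$

for every ordered pair of distinct net points. The total failure probability is $n^{O(1)}e^{-\log^2n}=O(n^{-2})$. Off this event $V_n$ is $2\gamma s$-Lipschitz on the net. The sample mean of $G$ is $O(1)$, so $V_n$ is also $O(1)$-Lipschitz on $\Theta$. Rounding to the net gives, uniformly on $\Theta_n$,

$$|V_n(\boldsymbol\eta)-V_n(\boldsymbol\eta')|=O\big(sD(\boldsymbol\eta,\boldsymbol\eta')+1/n\big).$$

Since $s=o(\lambda_0)$ and $1/n=o(\lambda_0^2)$, the event $\mathcal T$ holds. □

The negative statement adapts the construction of Feldman (2016, Section 3).

**Proposition 2.4.** *Fix $K,\alpha,c_0,c_1,T$. Let $x\sim N(0,1)$ and $d=8n$, let $\Theta$ be the unit $\ell_1$-ball, and take $\boldsymbol\eta_0^{\boldsymbol\eta}=\mathbf 0$. There are losses, smooth in $\boldsymbol\eta$, with risk $\|\boldsymbol\eta\|_2^2$, envelope $G\equiv3$ and $c'=2$, for which $P(\mathcal T)\to0$ as $n\to\infty$.*

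*Proof of Proposition 2.4.* Let $\mathcal U\subset\{-1/d,1/d\}^d$ be maximal with pairwise $\ell_1$-distances greater than $1/2$. By Hoeffding's inequality, a ball of radius $1/2$ about a vertex contains at most a fraction $e^{-d/8}$ of the vertices. So $|\mathcal U|\ge e^n$.

Let $\psi$ be the convolution of $(3/16-\|\boldsymbol\theta\|_1)_+$ with a smooth probability density supported in the $\ell_1$-ball of radius $1/16$. It is supported in the ball of radius $1/4$, and satisfies $0\le\psi\le3/16$, $\psi(\mathbf 0)\ge1/8$ and $\|\nabla\psi\|_\infty\le1$. Form independent uniform signs $r_{\mathbf u}(x)$, $\mathbf u\in\mathcal U$, from distinct binary digits of $\Phi(x)$, where $\Phi$ is the normal distribution function. Put

$$\bar l(x;\boldsymbol\eta)=\|\boldsymbol\eta\|_2^2+\sum_{\mathbf u\in\mathcal U}r_{\mathbf u}(x)\psi(\boldsymbol\theta-\mathbf u).$$

The signs have mean zero and the translates of $\psi$ have disjoint supports, which gives the stated risk, $G$ and $c'$. With probability at least $1-(1-2^{-n})^{e^n}\to1$, some $\mathbf u$ has $r_{\mathbf u}(x_i)=1$ for all $i$. At $\boldsymbol\eta=(\mathbf u,\mathbf 0)$ we then have $|V_n(\boldsymbol\eta)-V_n(\mathbf 0)|\ge1/8$ and $D(\boldsymbol\eta,\mathbf 0)\le1$. Since $\lambda_0\to0$, this violates $\mathcal T$ for large $n$. □

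So Condition 4 alone cannot give constants that are uniform in $d$. The corresponding gap in [M] is in its Lemma 2.3, where a Lipschitz bound in $\ell_1$ is paired with a covering in $\ell_2$. Theorem 2.1 avoids that step by using (1.1).

## References

Anonymous (n.d.). Untitled manuscript with sections "Formulation" and "Theoretical properties". Cited as [M].

Chi, Z. (2010). A local stochastic Lipschitz condition with application to Lasso for high dimensional generalized linear models. https://arxiv.org/abs/1009.1052.

Feldman, V. (2016). Generalization of ERM in Stochastic Convex Optimization: The Dimension Strikes Back. https://arxiv.org/abs/1608.04414.

Feng, J. and Simon, N. (2017). Sparse-Input Neural Networks for High-dimensional Nonparametric Regression and Classification. https://arxiv.org/abs/1711.07592.

Frey, B. J. and Hinton, G. E. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.*, 11(1):193–213.

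Janková, J. and van de Geer, S. (2018). Inference in high-dimensional graphical models. https://arxiv.org/abs/1801.08512.

Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2:494–515.

Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test*, 19:209–256.

van de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. *J. Statist. Plann. Inference*, 143:1001–1012. https://arxiv.org/abs/1205.3703.
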